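# One Movable Role Suffices: Irreducibility and Mixing of the Swap Chain on Non-Degenerate Directed Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-degenerate directed hypergraphs with given degrees and hyperedge dimensions are sampled by a Markov chain that swaps nodes between two heads or between two tails. Abuissa, Riondato and Upfal proved that this chain is irreducible under a pair of conditions, and left its mixing time open. We show that the first condition alone suffices. For regular sequences, this raises the density covered by the resulting degree test from about 1/4 to 1/2. We also prove irreducibility criteria for annotated hypergraphs with any number of roles. Under quantitative forms of these criteria we bound the spectral gap, and so obtain polynomial mixing. For large regular sequences of any fixed density below 1/2, the gap bound has the optimal order.

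**Keywords:** Directed Hypergraphs · Markov Chain Monte Carlo · Null Models · Spectral Gap

## 1 Introduction

A directed hypergraph (dihypergraph) records interactions from one group of nodes, the tail, to another, the head. It is *non-degenerate* if the two groups are disjoint in every hyperedge. To test whether degrees and dimensions explain a feature of such a network, one compares the network with uniform samples that share these statistics.

The algorithm DiNgHy of Abuissa et al. [1] draws the samples with a swap Markov chain (MC). Its output is reliable only if the MC is irreducible and is run for long enough. Irreducibility can fail, since a node in a tail blocks swaps between heads, and conversely. The main theorem of [1] excludes such failures by imposing one condition on the heads and a stronger one on the tails. That paper asks for weaker conditions and for a treatment of any number of roles, and it measures mixing only empirically.

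**Contributions** We address all three questions.

- We delete the second hypothesis of [1, Thm. 1]: the MC is irreducible as soon as every head incidence can be swapped in every state (Thm. 1). One of the two inequalities of [1, Corol. 2] is therefore enough, and its constant is optimal (Sect. 4.2).
- We prove a criterion for any number $k$ of roles, which contains the three-role theorem of [1], and derive a test on the observed sequences (Thm. 2, Corol. 2).
- We prove two spectral gap bounds for all $k$ (Thms. 3 and 4). They give a polynomial bound on the mixing time of lazy DiNgHy (Corol. 3), to our knowledge the first.

## 2 Related Work

With one role, swaps always connect the state space [15]. Tikhomirov and Youssef [16] found the order of the spectral gap for sparse regular margins, and Fu et al. [8] proved polynomial mixing for all margins. These results do not treat several roles competing for the same cells.

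For simple digraphs, directed triangles are the only obstruction to irreducibility [11, 14]. Latin squares of order three play a similar part in our proof. Chodrow and Mellor [7] introduced the $k$-role model, and Abuissa et al. [1] showed that its MC can be reducible. Aksen et al. [2] connect the states of half-regular sequences with larger moves. Kryven et al. [10] give asymptotically uniform sequential samplers for degrees up to about the fourth root of the number of incidences, whereas our bounds reach constant density. Landry et al. [12] estimate burn-in times for undirected hypergraphs empirically.

We borrow several ideas. Vacating a cell by an auxiliary swap, and later undoing that swap, comes from [1]. Splitting an alternating cycle along a chord is standard (see [3]). Our gap bounds use the Bochner method [4] and a reduction to triples in the manner of Caputo [5]. Positivity properties of conflict terms were exploited for Glauber dynamics in [6, 9].

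## 3 Preliminaries

### 3.1 States and Swaps

We write a non-degenerate edge-ordered hypergraph with $n$ nodes, $m$ hyperedges and $k$ roles as an $n\times m$ matrix $x$. The entry $x(v,e)$ is $c\in\{1,\dots,k\}$ if $v$ has role $c$ in $e$, and $0$ if $v$ is not in $e$. Dihypergraphs have the two roles $T=1$ and $H=2$. A *line* is a row or a column. A nonzero cell is an *incidence*, and a zero cell is *empty*. The set $\Omega$ of *states* consists of all matrices that have, in each line, as many incidences of each role as the observed matrix.

Incidences $(v,e)$ and $(v',e')$ of the same role are *partners* if $(v,e')$ and $(v',e)$ are empty. Their *swap* moves them to these empty cells. We identify a swap with its rectangle of four cells. The *state graph* $\mathcal G$ joins states that differ by a swap, and the MC is irreducible exactly when $\mathcal G$ is connected. We write $x\sim y$ for states in the same component.

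Ryser's theorem [15] states that $\mathcal G$ is always connected when $k=1$.

### 3.2 Parameters and Known Conditions

The following quantities are the same in all states.

- $M_c\ge1$ is the number of incidences of role $c$, and $M=\sum_cM_c$.
- $d_c$ and $s_c$ are the largest numbers of role-$c$ incidences in a row and in a column.
- $\Delta$ and $D$ are the largest total numbers of incidences in a row and in a column.
- $A_c$ is the sum of the $\Delta-1$ largest role-$c$ column counts.
- $B_c$ is the sum of the $D-1$ largest role-$c$ row counts.

**Fact 1** (cf. [1, Lemma 5]). *Every incidence of role $c$ has at least $M_c-1-A_c-B_c$ partners.*

Indeed, any other role-$c$ incidence that is not a partner of $(v,e)$ lies in a column $e'\ne e$ with $x(v,e')\neq0$, or in a row $v'\ne v$ with $x(v',e)\ne0$.

For $k=2$, Theorem 1 of [1] gives connectivity if, up to exchanging the roles, both of the following hold.

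- **(P1)** In every state, every head incidence has a partner.
- **(P2)** For any two states with the same tails, every tail incidence has a partner common to both.

Corollary 2 of [1] derives these from

$$1+A_H+B_H<M_H\quad\text{and}\quad 1+2(A_T+B_T)<M_T.\tag{1}$$

## 4 Irreducibility for Non-Degenerate Dihypergraphs

### 4.1 Connecting the state graph

**Theorem 1.** *Let $k=2$. If (P1) holds, then $\mathcal G$ is connected. The same is true with tails in place of heads.*

The proof first reduces any failure of connectivity to a $3\times3$ Latin square in which $H$ and $0$ cannot be exchanged. It then shows that the lines crossing such a square are so constrained that some state violates (P1).

A *cycle* of role $c$ and order $\ell\ge2$ consists of distinct rows $v_i$ and distinct columns $e_i$, $i\in\mathbb Z_\ell$, with $x(v_i,e_i)=c$ and $x(v_i,e_{i+1})=0$. *Turning* it exchanges $c$ and $0$ on these $2\ell$ cells. The cycle is *good* if the turned state is in the component of $x$, and *bad* otherwise. The other cells of its $\ell\times\ell$ block are its *chords*. A *jam* is a cycle of order at least three with no chord equal to $0$ or $c$. A line is *outer* if it misses the block, and a cell is outer if both of its lines are.

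We need three lemmas. The first holds for every $k$.

**Lemma 1.** *Suppose that in every state every incidence of role at least $2$ has a partner. If $\mathcal G$ is disconnected, then some state has a bad jam of role at least $2$ in which no chord has an outer partner.*

*Proof.* Assume first that all cycles of role at least $2$ are good. We transform any state into any other state $y$ by correcting the roles $c=1,\dots,k$ in order.

For $c=1$, follow the swaps that Ryser's theorem gives for role $1$ alone. For $c\ge2$, the role-$c$ cells of the current state and of $y$ have equal line sums. Their symmetric difference thus splits into alternating simple cycles, which we treat one at a time.

In both cases, a step must move role $c$ onto target cells in distinct rows and distinct columns. Each target is empty or holds a role greater than $c$. Empty each occupied target by swapping it with a partner. This fills cells only in its own row and column, and so fills no other target. The step is now a swap or the turn of a good cycle. Hence $\mathcal G$ is connected, a contradiction.

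Now take a bad cycle of minimum order, over all states and all roles $c\geq2$. Its order is at least three. A chord splits it into two shorter closed paths that share the chord. If the chord is $0$ or $c$, one of them is a cycle of role $c$, and after it is turned, so is the other. The two turns restore the chord and turn the original cycle, contradicting minimality. So the cycle is a jam.

If a chord had an outer partner, their swap would empty the chord and change nothing else in the block. We could then turn the cycle as above and undo the swap, again a contradiction. □

**Lemma 2.** *For $k=2$, every jam of role $H$ and order $\ell\ge4$ is good.*

*Proof.* Consider all fillings of the block with one $H$ and one $0$ in each line, and $T$ elsewhere. We show that swaps connect them. For fixed heads, the zeros form a derangement relative to the heads. A tail swap exchanges any two images of this derangement, provided that no fixed point appears.

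Such exchanges connect all derangements. They can merge cycles until one $\ell$-cycle remains. In an $\ell$-cycle containing $p\to a\to b\to q$, one exchange splits off $(a\,b)$, which is allowed since $\ell-2\ge2$. A second exchange produces $p\to b\to a\to q$. Thus every cyclic order is reached.

Since $\ell-2\ge2$, any two rows form a 2-cycle of some derangement, and then their heads are partners. So the heads can be permuted arbitrarily as well. □

A jam of role $H$ and order three is a Latin square on the symbols $0,T,H$. Let $R$ and $C$ be the rows and columns of such a square. The *word* of a row is its restriction to $C$, and the word of a column is its restriction to $R$. A line is *rainbow* if its word uses all three symbols, and *blank* if its word is $000$. The *$c$-flip* exchanges $c$ and $0$ in the square and changes nothing else.

**Lemma 3.** *The following statements, and their transposes, hold for any such square.*

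*(a) If the word of an outer row uses exactly the symbols $c$ and $0$, swaps realize the $c$-flip.*

*(b) If a row $v$ is blank, $x(v,u)=H$, and the word of column $u$ contains $0$, swaps realize the $H$-flip.*

*(c) Two rainbow rows whose words differ by exchanging $0$ with another symbol can trade words by one swap. If at least five different rainbow words occur among the rows, swaps realize every permutation of the words of the rainbow rows.*

*Proof.* Index $R$ and $C$ by $\mathbb Z_3$ so that row $j$ has $c$ in column $j$ and $0$ in column $j+1$. In (b), take $c=H$.

(a) The outer row can swap with row $j$ whenever it has $0$ in column $j$ and $c$ in column $j+1$. Exactly one $j$ qualifies at any time. Three successive such swaps use each $j$ once and restore the outer row.

(b) Let $x(i,u)=0$ with $i\in R$. Swap row $v$ successively with row $i$ on columns $\{u,i\}$, with row $i-1$ on $\{i,i-1\}$, with row $i+1$ on $\{i-1,i+1\}$, and with row $i$ on $\{i+1,u\}$.

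(c) The first claim is immediate. The relation it describes arranges the six rainbow words in a hexagon, and any five of them induce a connected graph. Treat the words of the rainbow rows as tokens. The graph of the pairs of tokens that may trade places is connected, so these transpositions generate all permutations. □

*Proof (of Thm. 1).* Suppose that $\mathcal G$ is disconnected. By Lemmas 1 and 2, some state $x$ has a Latin square on $R\times C$ whose $H$-flip gives a state $x'\not\sim x$. Index the square by $\mathbb Z_3$ so that

$$x(i,j)=\phi(j-i),\qquad x'(i,j)=\phi(1-j+i),$$

where $\phi(0)=H$, $\phi(1)=0$ and $\phi(2)=T$. By Lemma 3(a), no outer word uses exactly $H$ and $0$. By Lemma 3(b),

$$\text{no }H\text{ lies at the crossing of a blank line and a line whose word contains }0.\tag{2}$$

**Case 1: some outer word uses exactly $T$ and $0$.** Keep the cells outside $R\times C$ fixed, and consider all twelve Latin squares on $R\times C$. By Lemma 3(a), the two squares with any given head positions lie in the same component.

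Suppose that an outer row $v$ has $T$ in column $t\in C$ and $0$ in column $z\in C$. Let $h$ be the third column. We claim that the heads in columns $h$ and $z$ can exchange rows.

Of the two squares with the given heads, choose the one in which the row $i$ with $H$ in column $h$ has $T$ in column $z$. Let $i'$ be the row with $T$ in column $t$. It has $H$ in column $z$ and $0$ in column $h$. Swap rows $v,i$ on columns $\{t,z\}$, then rows $i,i'$ on $\{h,z\}$, then rows $v,i'$ on $\{t,z\}$. This restores $v$ and trades the words of $i$ and $i'$, proving the claim.

Two different values of $t$ would give two transpositions generating $S_3$. All twelve squares would then be connected, contrary to $x\not\sim x'$. So there is a column $j_0\in C$ such that an outer row whose word contains $0$ can have $T$, within $C$, only in column $j_0$. An outer row with $0$ in column $j_0$ therefore has no $T$ in its word, and so is blank. By transposition, there is a row $i_0\in R$ such that every outer column with $0$ in row $i_0$ is blank.

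Choose a Latin square with $H$ at $(i_0,j_0)$. By (P1), this incidence has a partner $(v,u)$. A Latin square of order three contains no swap, so $v$ or $u$ is outer. That line is blank, and the word of the other line contains $0$. This contradicts (2).

**Case 2: every line whose word contains $0$ is blank or rainbow.** Call a rainbow word *even* if it is the word of a parallel line of the square in $x$, and *odd* otherwise. The odd words are those of the square in $x'$.

Let $(v,u)$ be a partner of $(i,i)$ in $x$. Both words contain $0$, so both lines are rainbow by (2). We claim that at least one is odd.

Otherwise $v$ has the word of row $i-1$, and $u$ has the word of column $i+1$. Both lines are then outer, because $x(i-1,i+1)=T$ while $x(v,u)=H$. The rows $v,i,i+1$ carry a Latin square on $C$, and column $u$ reads $H,0,H$ on these rows. Apply the $H$-flip to that square by Lemma 3(a). Then trade the words of $v$ and $i-1$ by Lemma 3(c). The result is $x'$, a contradiction.

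So for each $i\in\mathbb Z_3$ there is an odd row with $0$ in column $i$, or an odd column with $0$ in row $i$. Hence there are two parallel outer lines with different odd words. The same argument in $x'$ gives two parallel outer lines with different even words. After transposing if necessary, the two odd lines are rows.

Suppose that the two even lines are columns. By Lemma 3(c), we can permute the rows of the square in $x$, and its columns in $x'$. Since $x(-i,j)=\phi(i+j)=x'(i,1-j)$, we get $x\sim x'$, a contradiction.

So the two even lines are rows too. Let $R^*$ be the set of all rainbow rows. Their words can be permuted freely, both in $x$ and in $x'$. We claim that

$$\text{no column outside }C\text{ has both a zero and a nonzero entry in }R^*.\tag{3}$$

Since $|R^*|\ge4$, such a column would use exactly two symbols, $c$ and $0$, on some three rows of $R^*$. Starting from $x$, move the three even words to these rows and apply the $c$-flip there. The multiset of words is now that of $x'$, so $x\sim x'$. This proves (3).

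Finally, start from $x'$. While all three even words occur in $R^*$, replace one copy of each by the three odd words. This preserves all line counts. At the end all odd words occur, and some even word $\omega$ does not. Permute the words so that a row $i\in R$ carries the word obtained from $\omega$ by exchanging $H$ and $0$. Call this state $y$, and let $j\in C$ satisfy $y(i,j)=H$.

By (P1), the incidence $(i,j)$ has a partner $(v,u)$ in $y$. The state $y$ agrees with $x$ outside $R^*\times C$, so (2) shows that $v$ is not blank. Hence $v\in R^*$, and (3) gives $u\in C$. But then $v$ has the word $\omega$, a contradiction. □

Fact 1 turns the theorem into a test on the observed sequences.

**Corollary 1.** *For $k=2$, if $1+A_c+B_c<M_c$ for at least one role $c$, then $\mathcal G$ is connected.*

Both results also apply to the edge-unordered sampler DiNgHy-U of [1], which has the same state graph.

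### 4.2 Examples and sharpness

*Theorem 1 is strictly stronger than [1, Thm. 1].* Let one node lie in all of $m\geq2$ tails, and let all other nodes have degree one. Then (P1) holds. The incidences of the common node have no partners, so the hypotheses of [1, Thm. 1] fail for both orders of the roles.

*Regular sequences.* Call the sequences *regular* if, for each $c$, every row has $d_c$ and every column has $s_c$ incidences of role $c$. With the *density* $\rho=M/(nm)$, we have

$$A_c+B_c=2\rho M_c-d_c-s_c.\tag{4}$$

Condition (1) forces $\rho<\frac14+\frac1{2n}+\frac1{2m}$. Corollary 1 covers every $\rho\le\frac12$.

*The inequality of Corol. 1 cannot be relaxed.* The directed triangle has $1+A_c+B_c=M_c=3$ and a disconnected state graph. For large examples, give every hyperedge $s$ tail nodes and $s$ head nodes. Let one node lie in every hyperedge, not always in the same role, and let all other nodes have degree one. No swap changes the row of the common node, but a permutation of the columns does. So $\mathcal G$ is disconnected, while $(1+A_c+B_c)/M_c\to1$ for both roles as $m,s\to\infty$.

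## 5 Irreducibility for Annotated Hypergraphs

Lemma 1 immediately gives a criterion for any number of roles.

**Theorem 2.** *The graph $\mathcal G$ is connected if, in every state,*

1. *every incidence of role at least $2$ has a partner, and*
2. *every jam of role at least $2$ has a chord with an outer partner.*

For $k=3$, the hypotheses of [1, Thm. 3] include condition 1. They also give every chord of such a jam a partner that is valid both before and after the turn. Every cell of the block is occupied in one of these two states, so that partner is outer. Thus Thm. 2 contains [1, Thm. 3].

**Corollary 2.** *If every incidence of each role $c$ has more than $d_c+s_c$ partners in every state, then $\mathcal G$ is connected. This holds whenever $1+A_c+B_c+d_c+s_c<M_c$ for all $c$.*

*Proof.* Each line of a jam has exactly one empty cell in the block. The partners of a chord that are not outer therefore lie in the union of one row and one column. For a chord of role $c$, there are at most $d_c+s_c$ of them. Apply Thm. 2 and Fact 1. □

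## 6 Convergence

For a swap $\tau$ of role $c$ at $x$, put $M_\tau=M_c$ and $\nabla_\tau f(x)=f(\tau x)-f(x)$. Define

$$\mathcal Lf(x)=-\sum_\tau\frac{\nabla_\tau f(x)}{M_\tau},\qquad \mathcal E=\langle f,\mathcal Lf\rangle=\frac12\sum_{x,\tau}\frac{(\nabla_\tau f(x))^2}{M_\tau},$$

with the counting inner product on $\Omega$. Let $\lambda$ be the second smallest eigenvalue of $\mathcal L$. The first bound is explicit and assumes nothing about how even the sequences are (proof in App. A).

**Theorem 3.** *If*

$$\gamma=\min_c\left(1-\frac{2(A_c+B_c)+4}{M_c}\right)>0,$$

*then $\mathcal G$ is connected and $\lambda\ge\gamma$.*

The second bound removes the factor $2$ when no line is too heavy (proof in App. B).

**Theorem 4.** *There is an absolute constant $K$ with the following property. Let $0<\varepsilon\le\frac12$, and suppose that*

1. *in every state, every incidence of each role $c$ has at least $\varepsilon M_c$ partners;*
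2. *$\sum_c d_cs_c/M_c\le1/\varepsilon$; and*
3. *$d_c+s_c\le\varepsilon^KM_c$ for every $c$.*

*Then $\mathcal G$ is connected and $\lambda\ge\varepsilon^K$.*

By Fact 1, condition 1 holds if $1+A_c+B_c\le(1-\varepsilon)M_c$ for all $c$.

A step of DiNgHy picks two hyperedges uniformly, and a role $c$ with probability $b_c$. From each hyperedge it picks a uniform node of role $c$ that is absent from the other, and swaps the two if both exist. This rule makes sense for any $k$. The *lazy* version first stays put with probability $1/2$.

**Corollary 3.** *Let $\mathcal G$ be connected, $b_c=M_c/M$, and $r=\max_c ms_c/M_c$. From any state, lazy DiNgHy is within total variation distance $\delta$ of uniform after*

$$\left\lceil\lambda^{-1}r^2M\,\big(M\ln n+\ln\delta^{-1}\big)\right\rceil\ \text{steps}.$$

*Proof.* A swap preserves the sizes of the two candidate sets, so the transition matrix is symmetric, as in [1, Thm. 2]. Each swap of role $c$ has probability at least $b_c/(m^2s_c^2)\ge1/(r^2MM_c)$. The spectral gap of the MC is thus at least $\lambda/(r^2M)$. A lazy symmetric chain with gap $g$ mixes within $\lceil g^{-1}\ln(|\Omega|/\delta)\rceil$ steps [13, Ch. 12], and $|\Omega|\le n^M$. □

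For regular sequences $r=1$. By (4), Thm. 3 gives $\lambda\ge1-4\rho$, so $\lambda\ge1/2$ on all five synthetic datasets of [1]. Theorem 4 applies whenever $\rho\le(1-\varepsilon)/2$ and $n,m\ge2\varepsilon^{-K}$, for any number of roles. For fixed $\varepsilon$, the mixing time is then $O(M^2\log n)$.

These bounds on $\lambda$ have the right order. For regular sequences with $\rho\le1/2$, the indicator of $x(v,e)=c$ has mean $p=d_c/m\le1/2$ and $\mathcal E\le p|\Omega|$. Hence $\lambda\le1/(1-p)\le2$.

## 7 Conclusion

The swap chain on non-degenerate dihypergraphs is irreducible whenever every incidence of one role can always be swapped. It mixes rapidly under quantitative conditions on all roles. Our conditions are sufficient, and we do not characterize irreducibility. The mixing theorems also do not cover every sequence that satisfies Corol. 1, or even (1). Whether (P1) alone implies polynomial mixing remains open.

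## A Derivation of the explicit gap bound

Fix $f:\Omega\to\mathbb R$, and let $\mathcal E_c$ be the part of $\mathcal E$ due to swaps of role $c$. Put $g_\tau(x)=\nabla_\tau f(x)/M_\tau$. Then

$$\|\mathcal Lf\|^2=\sum_x\sum_{\tau,\sigma}g_\tau(x)g_\sigma(x)=S+X_0+X_\bullet+X_\circ+X_2.$$

Here $S=\sum_c2\mathcal E_c/M_c$ collects the terms with $\tau=\sigma$. The other four sums collect the ordered pairs whose rectangles share, respectively, no cell, just one incidence, just one empty cell, or a side. A side consists of one incidence and one empty cell.

For a cell $a$, let $R_a(x)=\sum_{\tau\ni a}g_\tau(x)$. Let $Q$ be the sum of $R_a(x)^2$ over all states $x$ and all incidences $a$ of $x$.

**Lemma 4.** *We have*

$$X_0=\frac14\sum_x\ \sum_{\tau\cap\sigma=\emptyset}\frac{(\nabla_\sigma\nabla_\tau f(x))^2}{M_\tau M_\sigma}\ge0$$

*and*

$$\|\mathcal Lf\|^2\ \ge\ X_0+X_\bullet-S\ =\ X_0+Q-3S-X_2.$$

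*Proof.* Disjoint swaps commute. The sum of $\nabla_\tau f\,\nabla_\sigma f$ over the four states $x,\tau x,\sigma x,\sigma\tau x$ equals $(\nabla_\sigma\nabla_\tau f(x))^2$, which gives the first formula.

Expanding the squares gives $Q=2S+X_\bullet+X_2$. The same sum of squares over the empty cells gives $2S+X_\circ+X_2\ge0$. Substitute both into the expansion of $\|\mathcal Lf\|^2$. □

*Proof (of Thm. 3).* If $\Delta,D\ge2$, then $s_c\le A_c$ and $d_c\le B_c$, so Corol. 2 gives connectivity. Otherwise there are no jams, and Thm. 2 applies by Fact 1.

Take a state and three incidences of role $c$ in distinct rows and distinct columns. Their *class* is the set of states obtained by rearranging just these three inside their $3\times3$ block. Under transpositions, a class is an induced subgraph of $K_{3,3}$.

Each pair counted in $X_\bullet$ is a pair of adjacent edges in exactly one class, and every such pair of edges is counted. Let $L$ be the unweighted Laplacian of a class with at least one edge, and let $\mu$ be its least positive eigenvalue. The class contributes

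$$M_c^{-2}\Big(\|Lf\|^2-2\sum_{\text{edges}}(\nabla f)^2\Big)\ \ge\ M_c^{-2}(\mu-2)\sum_{\text{edges}}(\nabla f)^2.$$

Fix a swap $\tau$ of role $c$ at $x$, and let $w$ be one of the other $M_c-2$ incidences of role $c$. Let $\alpha(w)$ count the incidences outside $\tau$ that lie in a row of $\tau$ and in the column of $w$. Define $\beta(w)$ in the same way, with rows and columns exchanged.

The classes containing the edge $\{x,\tau x\}$ correspond to the $w$ outside the lines of $\tau$. The class of $w$ has $2+(2-\alpha)(2-\beta)$ states:

| Counts | Class | $\mu-2$ |
|---|---|---|
| $\alpha=\beta=0$ | $K_{3,3}$ | $1$ |
| $\alpha+\beta=1$ | $K_{2,2}$ | $0$ |
| $\alpha=\beta=1$ | $K_{1,2}$ | $-1$ |
| $\alpha=2$ or $\beta=2$ | $K_{1,1}$ | $0$ |

In every case $\mu-2\ge1-\alpha-\beta$. If $w$ lies in a line of $\tau$, it has no class, and $1-\alpha-\beta\le0$ because $w$ counts itself.

Each row of $\tau$ has at most $\Delta-1$ incidences outside $\tau$, so $\sum_w\alpha(w)\le2A_c$. Likewise $\sum_w\beta(w)\le2B_c$. Summing over the edges gives

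$$X_\bullet\ge\sum_c\frac{M_c-2-2A_c-2B_c}{M_c}\,\mathcal E_c.$$

Lemma 4 now gives $\|\mathcal Lf\|^2\ge\gamma\mathcal E$. Taking $f$ to be an eigenfunction for $\lambda>0$ yields $\lambda\ge\gamma$. □

## B Derivation of the gap bound from many partners

Connectivity follows from Corol. 2. For the gap, we approximate each $\nabla_\tau f$ by a signed sum of four potentials, one for each cell of $\tau$. This will bound $\mathcal E$ in terms of $Q+X_0$.

Put $\eta=\max_c(d_c+s_c)/M_c\le\varepsilon^K$, where $K$ is large. We write $P\lesssim P'$ if $P\le\varepsilon^{-K_0}P'$ for an absolute constant $K_0$ that does not depend on $K$. Since $\varepsilon\le1/2$, this notation absorbs absolute constants.

**Frames.** A *frame* of size $q\in\{2,4\}$ in a state $x$ consists of the following data.

- A list of $q$ incidences of one role, in distinct rows and distinct columns. These are the *marks*, and they span a $q\times q$ block.
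- An outer partner for every other incidence in the block, such that these partners lie in distinct rows and distinct columns.

The swaps with these partners are the *evictions*. They are pairwise disjoint, and each meets the block only in the cell that it empties. The *weight* of the frame is the product of $1/M_\sigma$ over its evictions $\sigma$. The frame *visits* a state $z$ if $z$ arises from $x$ by performing some of the evictions and then rearranging the marks inside the block.

**Lemma 5.** *Fix a state $z$ and $q$ of its incidences. The frames, in all states, that visit $z$ with their marks at these incidences have total weight $\lesssim1$. Those for which, in addition, a given swap $\sigma$ of $z$ is an eviction not yet performed have total weight $\lesssim1/M_\sigma$.*

*Proof.* There are $O(1)$ choices for the initial positions of the marks and for the set of cells already evicted. A performed eviction of role $c$ is determined by the two cells that it filled, one in the row and one in the column of the evicted cell. Its choices thus have total weight at most $\sum_cd_cs_c/M_c\le1/\varepsilon$. These data determine $x$.

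An eviction not yet performed has a known role $c$ and at most $M_c$ possible partners, so its choices have total weight at most $1$. If it is prescribed to be $\sigma$, it contributes $1/M_\sigma$ instead. □

To draw a *random frame* from some initial marks of role $c$, draw the remaining marks independently and uniformly among all incidences of role $c$. If the marks span a block, draw an independent uniform partner for every other incidence in it. There are at most $14$ draws, and each must avoid $O(1)$ lines. By condition 1, the outcome is a frame with probability $1-O(\eta/\varepsilon)$. Also by condition 1, the probability of a frame, given its marks, is $\lesssim$ its weight.

**The potential.** For an incidence $a$ of $x$, draw a random frame of size two from the mark $a$. Perform its evictions, and let $G$ be the change in $f$ caused by then swapping the two marks. Set $G=0$ if the outcome is not a frame. Define

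$$\psi(x,a)=\mathbb E\,G,\qquad\Psi(x,a)=\mathbb E\,G^2.$$

The second mark has probability $1/M_c$, so Lemma 5 gives

$$\sum_{x,a}\psi(x,a)^2\le\sum_{x,a}\Psi(x,a)\lesssim\mathcal E.\tag{5}$$

Let $\tau$ take $x$ to $y$ by moving $a_1=(v_1,e_1)$ and $a_2=(v_2,e_2)$ to $a'_1=(v_1,e_2)$ and $a'_2=(v_2,e_1)$. Write $\psi_1,\dots,\psi_4$ for the values of $\psi$ at $(x,a_1)$, $(x,a_2)$, $(y,a'_1)$, $(y,a'_2)$, and define $\Psi_1,\dots,\Psi_4$ likewise. Put

$$\mathrm{err}(x,\tau)=\nabla_\tau f(x)-\psi_1-\psi_2+\psi_3+\psi_4.$$

**Lemma 6.** $\displaystyle\sum_{x,\tau}\mathrm{err}(x,\tau)^2/M_\tau\lesssim X_0+\eta\mathcal E.$

*Proof.* Draw a random frame of size four in $x$ from $a_1,a_2$, with further marks $a_3=(v_3,e_3)$ and $a_4=(v_4,e_4)$. Let $\Gamma$ be the event that the outcome is a frame. On $\Gamma$, it restricts to four frames of size two: those with marks $(a_1,a_3)$ and $(a_2,a_3)$ in $x$, and those with marks $(a'_1,a_3)$ and $(a'_2,a_3)$ in $y$. Let $G_1,\dots,G_4$ be their values of $G$, and put

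$$Z=\nabla_\tau f(x)-G_1-G_2+G_3+G_4.$$

*Step 1: the restricted frames have nearly the right laws.* An evicted incidence of role $c'$ has the same partners in $x$ and in $y$, except in the lines of $\tau$. Its numbers of partners in the two states thus differ by at most $2\eta M_{c'}$.

Hence, for some $\theta=O(\eta/\varepsilon)$, the law of the $i$-th restricted frame on $\Gamma$ has a density $\varphi\le1+\theta$ with respect to the law defining $\psi_i$. Moreover $\mathbb E\varphi=\Pr(\Gamma)\ge1-\theta$. It follows that

$$\mathbb E(1-\varphi)^2\le1-(1-\theta)\,\mathbb E\varphi\le2\theta.$$

By Cauchy–Schwarz, $(\mathbb E[1_\Gamma G_i]-\psi_i)^2\le2\theta\Psi_i$. Therefore

$$\mathrm{err}(x,\tau)^2\lesssim\mathbb E[1_\Gamma Z^2]+\eta\Big((\nabla_\tau f(x))^2+\sum_{i=1}^4\Psi_i\Big).$$

An incidence of role $c$ lies in at most $M_c$ swaps. By (5), the second term thus contributes $\lesssim\eta\mathcal E$ to the sum in the lemma.

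*Step 2: $Z$ is a combination of second differences.* For $\pi\in S_4$, let $h(\pi)$ be the value of $f$ after all evictions, with the marks on the cells $(v_i,e_{\pi(i)})$. Extend $h$ linearly to the group algebra, and put $J_q=\sum_{\pi\in S_q}\operatorname{sgn}(\pi)\pi$.

Each of the five terms of $Z$ is a difference $\nabla_\xi f$ along a swap $\xi$ of two marks. The evictions not yet performed are disjoint from $\xi$. Perform them one at a time. Each eviction $\sigma$ changes the term by a second difference $\nabla_\sigma\nabla_\xi f$. After all evictions, the five terms add up to

$$h(\mathrm{id})+h((123))+h((132))-h((12))-h((13))-h((23))=h(J_3).$$

Since $J_4=J_3\,(1-(14)-(24)-(34))$, we have

$$2J_3=\sum_{i=1}^3J_3\,\big(1-(i4)\big)-J_4.$$

For $\{i,j,l\}=\{1,2,3\}$, the element $J_3$ has the right factor $1-(jl)$. The element $J_4$ has the right factor $(1-(12))(1-(34))$. So $2h(J_3)$ is a signed sum of second differences along disjoint swaps of marks.

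Altogether, on $\Gamma$, the quantity $Z$ is a sum of $O(1)$ terms $\nabla_\sigma\nabla_\xi f(z)$ with bounded coefficients. In each term, the frame visits $z$, the swap $\xi$ moves two marks, and $\sigma$ is disjoint from $\xi$. The swap $\sigma$ is either an eviction not yet performed or the swap of the other two marks.

*Step 3: summing.* In $\sum_{x,\tau}\mathbb E[1_\Gamma Z^2]/M_\tau$, a frame with marks of role $c$ has coefficient $\lesssim M_c^{-3}$ times its weight. Fix $(z,\xi,\sigma)$, with $\xi$ of role $c$.

If $\sigma$ is an eviction, the other two marks have at most $M_c^2$ positions in $z$. By Lemma 5, the total coefficient of $(\nabla_\sigma\nabla_\xi f(z))^2$ from such frames is $\lesssim1/(M_cM_\sigma)$. If $\sigma$ swaps the other two marks, all four positions are determined, and the total is $\lesssim M_c^{-3}\le1/(M_cM_\sigma)$. By the formula for $X_0$ in Lemma 4, the whole sum is $\lesssim X_0$. □

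*Proof (of Thm. 4).* Reversing a swap changes the sign of $g_\tau$. Hence

$$2\mathcal E=\sum_{x,\tau}g_\tau(x)\nabla_\tau f(x)=2\sum_{x,a}\psi(x,a)R_a(x)+\sum_{x,\tau}g_\tau(x)\,\mathrm{err}(x,\tau),$$

where $a$ ranges over the incidences of $x$. By Cauchy–Schwarz, (5) and Lemma 6,

$$\mathcal E\lesssim\sqrt{\mathcal EQ}+\sqrt{\mathcal E(X_0+\eta\mathcal E)}.$$

So there is an absolute constant $K_1$ with $Q+X_0\ge(\varepsilon^{K_1}-\eta)\mathcal E$.

A swap of role $c$ shares a side with at most $2(d_c+s_c)$ other swaps, all of role $c$. This gives $X_2\le4\eta\mathcal E$. Also $S\le\eta\mathcal E$, because $d_c+s_c\ge2$. By Lemma 4,

$$\|\mathcal Lf\|^2\ge(\varepsilon^{K_1}-8\eta)\,\mathcal E\ge\varepsilon^K\mathcal E,$$

provided that $K\ge K_1+4$. Taking $f$ to be an eigenfunction for $\lambda>0$ yields $\lambda\ge\varepsilon^K$. □
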